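\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Expl}{\operatorname{Expl}}

\title{A Quasi-Polynomial Approximation Scheme for Stagewise Monotone
Lipschitz Mean-Field Games with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common noise makes the standard descriptions of a mean-field equilibrium
exponentially large, either in the horizon or in the number of states. We show
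that monotonicity removes both exponentials at every fixed per-period accuracy.
Consider a game with finite state and action spaces $S$ and $A$, horizon $H$,
i.i.d.\ public shocks in a finite set $\Xi$, and transitions that do not depend
on the population. Let the reward be $L$-Lipschitz in total variation and weakly
monotone in the stagewise sense. We give a deterministic algorithm that reaches
exploitability $\varepsilon LH$ with $|S|^{O(\varepsilon^{-2})}$ reward
evaluations and $H|\Xi|\,|S|^{O(\varepsilon^{-6}\log(|S||A|))}$ arithmetic
operations. If the game also has a potential, then
$H|\Xi|(|S||A|)^{O(\varepsilon^{-2})}$ operations suffice. For small
$\varepsilon$, we prove that $|S|^{\Omega(\varepsilon^{-2})}$ evaluations are
necessary, even for potential games. Under the randomized exponential time
hypothesis, quasi-polynomial time is necessary for non-potential games at a
constant accuracy. Finally, if monotonicity is required only along reachable
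flows, then a constant accuracy needs $2^{|S|^{\Omega(1)}}$ evaluations.
\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes a continuum of identical agents who interact
through the distribution of their states \cite{LL,HMC}. The Lasry--Lions
monotonicity condition is one of the main reasons why such a game can be solved
efficiently. Ayd{\i}n, Ba\c{s}ar, and Saldi \cite{ABS} consider finite games with
weakly monotone Lipschitz rewards and population-independent transitions. They
write a mean-field equilibrium (MFE) as a solution of a monotone inclusion over
occupation measures, and solve that inclusion at rate $O(1/\sqrt T)$ without
regularization. The cost of an approximate equilibrium is then polynomial in the
size of the game and the inverse accuracy.

In that model all randomness is private, so the population moves
deterministically. Many applications also have shocks that hit all agents at
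once, such as weather, demand, or aggregate productivity. The monotone inclusion
survives the addition of this \emph{common noise}, but it acquires one occupation
measure for every history of shocks. A single gradient step then takes time
exponential in the horizon. The usual alternative is the master equation
\cite{CDLL}, which treats the population distribution as a state variable. A grid
for that variable has size exponential in the number of states. This leaves open
whether monotonicity still helps computation when both parameters are large.

We answer this question at every fixed per-period accuracy. Our starting point is
that two assumptions of the kind used in \cite{ABS}, monotonicity and Lipschitz
continuity in \emph{total variation}, are much stronger together than apart.
Approximating a distribution on $S$ in total variation takes on the order of
$|S|$ samples. A monotone Lipschitz reward, however, can be replaced in the
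equilibrium inequalities by its average over $m$-point samples, with an error
that does not depend on $|S|$.

To use this fact we introduce a small number of virtual particles, one at a time.
Each particle solves a Markov decision problem whose costs depend on the current
positions of the earlier particles. The costs are chosen by a
multiplicative-weights rule whose guarantee holds in each period and on each
sample path. Consequently, the number of particles is logarithmic in $|S||A|$ and
independent of the horizon. The average of their conditional laws, given the
public shocks, is an approximate MFE.

\subsection{Related Work}

The monotone inclusion over occupation measures appears in Hu and Zhang \cite{HZ}
and in \cite{ABS}. Entropic methods with last-iterate guarantees are studied in
\cite{IAA,GBDMO}. These works have no common noise. The closest result with
common noise is that of Perrin et al.\ \cite{Perrin}, who prove an $O(1/t)$
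exploitability bound for continuous-time fictitious play. Their iterates are
indexed by all noise histories. In macroeconomics, the population is commonly
replaced by a few moments, following Krusell and Smith \cite{KS}, without a
general error bound. We know of no earlier algorithm for our class of games whose
cost at fixed accuracy is subexponential in both $|S|$ and $H$.

Potential games with common noise are convex multistage stochastic programs. The
standard bounds for these programs are exponential in the number of stages
\cite{SN} or in the state dimension \cite{Lan}. Particle approximations of
mean-field control are well known; see \cite{BBK}, and \cite{GPW} for an error of
order $1/m$ when the value function is smooth. Our potential-game algorithm is of
this type. Without a potential there is no control problem to approximate, and
our main algorithm uses a different construction.

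Several ingredients are classical. Sparse sampling goes back to Maurey
\cite{Pisier} and, for equilibria, to Lipton, Markakis, and Mehta \cite{LMM}. We
use the replace-one-sample argument familiar from \cite{BE}. Our cost rule
combines approachability \cite{Blackwell}, multiplicative weights \cite{AHK}, and
the covariance inequality behind the Debrunner--Flor theorem \cite{DF}. Juditsky
and Nemirovski \cite{JN} also solve monotone problems by combining a dual method
with linear optimization in the primal variable. Our lower bounds use Shamir's
secret sharing \cite{Shamir}, the sum-check protocol \cite{LFKN}, Freivalds' test
\cite{Freivalds}, and the square-root tradeoff of \cite{AW}. Reductions of size
$2^{\tilde O(\sqrt N)}$ were used to prove quasi-polynomial hardness in
\cite{AIM}.

\subsection{Contributions}

Items 1--4 concern finite games with i.i.d.\ common noise, population-independent
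transitions, and stagewise weakly monotone rewards that are $L$-Lipschitz in
total variation. Accuracy $\varepsilon$ means exploitability at most
$\varepsilon LH$.
\begin{enumerate}
\item For fixed $\varepsilon$, we compute an approximate MFE with a number of
arithmetic operations that is linear in $H$ and quasi-polynomial in $|S||A|$. The
algorithm makes $|S|^{O(\varepsilon^{-2})}$ nonadaptive reward evaluations
(Theorem~\ref{thm:main}).
\item For potential games and fixed $\varepsilon$, polynomial time suffices
(Theorem~\ref{thm:pot}).
\item The exponent $\varepsilon^{-2}$ in the number of evaluations is optimal up
to a constant factor as $\varepsilon\to0$. In particular, no algorithm with
oracle access to the reward is polynomial in both the size of the game and
$1/\varepsilon$ (Theorem~\ref{thm:query}(a)).
\item Under the randomized exponential time hypothesis, accuracy $1/40$ cannot be
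reached in time $n^{o(\log n/(\log\log n)^2)}$ on explicit games of size $n$,
even with affine rewards (Theorem~\ref{thm:eth}). This nearly matches the bound
$n^{O(\log n)}$ in item 1 and separates monotone games from potential games.
\item If monotonicity is imposed only along reachable flows, as in \cite{ABS},
then accuracy $1/34$ needs $2^{\Omega(|S|^{2/5})}$ evaluations
(Theorem~\ref{thm:query}(b)).
\end{enumerate}

The following table compares the upper bounds.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\resizebox{\linewidth}{!}{%
\begin{tabular}{llll}
\hline
Work & Common noise & Monotonicity & Cost at accuracy $\varepsilon$\\
\hline
\cite{ABS} & No & Along flows & $\mathrm{poly}(|S|,|A|,H,1/\varepsilon)$\\
\cite{ABS}, run on all histories & Yes & Along flows &
$|\Xi|^{O(H)}\,\mathrm{poly}(|S|,|A|,H,1/\varepsilon)$\\
\cite{Perrin} & Yes & Stagewise & Continuous time, on $|\Xi|^{\Theta(H)}$ histories\\
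\textbf{Theorem~\ref{thm:main}} & Yes & Stagewise &
$H|\Xi|\,|S|^{O(\varepsilon^{-6}\log(|S||A|))}$\\
\textbf{Theorem~\ref{thm:pot}} & Yes & Stagewise, potential &
$H|\Xi|\,(|S||A|)^{O(\varepsilon^{-2})}$\\
\hline
\end{tabular}}
\end{center}

\section{Preliminaries}

\subsection{Discrete-Time Mean-Field Games with Common Noise}

Write $\Pc(E)$ for the probability measures on a finite set $E$, and let
$\|\mu-\mu'\|_{\TV}=\frac12\|\mu-\mu'\|_1$. A game consists of the following data.
\begin{enumerate}
\item Finite state and action spaces $S$ and $A$, with $|S|\ge2$. We put
$X=S\times A$.
\item A finite set $\Xi$ of shocks and a law $\kappa\in\Pc(\Xi)$ of full support.
\item A reward $r:S\times A\times\Pc(S)\to\mathbb R$ and a transition kernel $P$.
\item An initial distribution $\mu_0\in\Pc(S)$ and a horizon $H$.
\end{enumerate}
The shocks $\xi_0,\xi_1,\dots$ are independent with law $\kappa$. In period
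$h\in\{0,\dots,H-1\}$, all agents know the \emph{history}
$\xi_{<h}=(\xi_0,\dots,\xi_{h-1})$. They choose actions, and then $\xi_h$ is
revealed.

For $\nu\in\Pc(X)$ with state marginal $\nu^S$, define the cost vector
$f(\nu)\in\mathbb R^X$ by
\[
f(\nu)(s,a)=-r(s,a,\nu^S).
\]

\begin{assumption}[Stagewise weak monotonicity]\label{a:mon}
For all $\nu,\nu'\in\Pc(X)$, we have $\langle f(\nu)-f(\nu'),\nu-\nu'\rangle\ge0$.
\end{assumption}

This includes the Lasry--Lions condition used in \cite{Perrin}, and it allows
multiple equilibria. It is stronger than \cite[Assumption 1]{ABS}, which sums the
inequality over time and requires it only for flows generated by policies.
Theorem~\ref{thm:query}(b) explains why we need the stagewise form.

\begin{assumption}[Population-independent transitions]\label{a:ker}
Given $\xi_h$, agents move independently, and an agent who played $a$ in state
$s$ moves according to $P(\cdot\mid s,a,\xi_h)$.
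\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{a:lip}
There is $L>0$ such that $|r(s,a,\mu)-r(s,a,\mu')|\le L\|\mu-\mu'\|_{\TV}$ for all
$s,a,\mu,\mu'$.
\end{assumption}

In particular,
\begin{equation}\label{eq:lip}
\|f(\nu)-f(\nu')\|_\infty\le L\|\nu-\nu'\|_{\TV}\le L .
\end{equation}
We assume no mixing of the dynamics and no bound on the effect of a shock.

A \emph{policy} $\pi$ specifies $\pi_h(\cdot\mid s,v)\in\Pc(A)$ for each $h$,
$s\in S$, and $v\in\Xi^h$. Let $\mu^\pi_h(v)$ be the conditional law of the state
of an agent who starts from $\mu_0$ and follows $\pi$, given $\xi_{<h}=v$. An
agent who uses $\pi'$ against this population receives
\[
J(\pi',\mu^\pi)=\E^{\pi'}\sum_{h=0}^{H-1}r\bigl(s_h,a_h,\mu_h^\pi(\xi_{<h})\bigr).
\]
The \emph{exploitability} of $\pi$ is
$\Expl(\pi)=\max_{\pi'}J(\pi',\mu^\pi)-J(\pi,\mu^\pi)$, and $\pi$ is an MFE if
$\Expl(\pi)=0$. The deviation $\pi'$ has no computational restriction.

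\subsection{The Computational Model}

One \emph{reward evaluation} at $\mu\in\Pc(S)$ returns the table
$r(\cdot,\cdot,\mu)$. All other data, including $L$, are given explicitly. Since
a policy has exponentially many entries, we ask for them on demand. An algorithm
\emph{computes a policy within a given cost} if, for every $h$ and $v\in\Xi^h$, it
returns $\pi_h(\cdot\mid\cdot,v)$ within that cost, preprocessing included. A
randomized algorithm uses the same seed for all histories. It therefore defines a
random policy, which we judge by its expected exploitability.

\section{Mean-Field Equilibrium with Common Noise as a Monotone Inclusion Problem}
\label{sec:incl}

\begin{definition}
The set $\K$ of \emph{conditional occupation flows} consists of the families
$\rho=(\rho_h(\cdot\mid v))_{h<H,\,v\in\Xi^h}$ in $\Pc(X)$ such that
$\rho_0^S=\mu_0$ and
\[
\sum_{a\in A}\rho_{h+1}(s',a\mid v,\xi)=\sum_{x\in X}P(s'\mid x,\xi)\,\rho_h(x\mid v)
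\qquad\text{for all }h<H-1,\ v,\ \xi,\ s'.
\]
\end{definition}

The set $\K$ is a convex polytope. We write $\rho_h$ for the random measure
$\rho_h(\cdot\mid\xi_{<h})$, and put
\[
F(\rho)_h=f(\rho_h),\qquad
\langle u,\rho\rangle_{\K}=\E\sum_{h=0}^{H-1}\langle u_h,\rho_h\rangle .
\]

Our particles will use more information than a policy does. Call a process
$x_h=(s_h,a_h)$ \emph{admissible} if $s_0\sim\mu_0$ and there is a filtration
$(\mathcal G_h)$ with three properties: $x_h$ and $\xi_{<h}$ are
$\mathcal G_h$-measurable; $\xi_h$ is independent of $\mathcal G_h$; and $s_{h+1}$
has law $P(\cdot\mid x_h,\xi_h)$ given $\mathcal G_h$ and $\xi_h$.

\begin{lemma}\label{lem:flow}
Under Assumption~\ref{a:ker}, the conditional laws
$\Pr(x_h=\cdot\mid\xi_{<h})$ of an admissible process form an element of $\K$.
Every $\rho\in\K$ is the flow $\rho^\pi$ of the policy
$\pi_h(a\mid s,v)=\rho_h(s,a\mid v)/\rho^S_h(s\mid v)$, defined arbitrarily where
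the denominator vanishes. Moreover, for every policy $\pi$,
\begin{equation}\label{eq:gap}
\Expl(\pi)=\max_{\rho\in\K}\,\langle F(\rho^\pi),\rho^\pi-\rho\rangle_{\K}.
\end{equation}
\end{lemma}

Thus, as in \cite{HZ,ABS}, equilibria are the solutions of
$0\in F(\rho)+N_{\K}(\rho)$, where $N_{\K}$ is the normal cone. The next lemma
will let us approximate a solution without writing down an element of $\K$.

Let $E_m\subset\Pc(X)$ be the set of empirical measures of $m$ points, so that
$|E_m|\le|X|^m$. For $\nu\in\Pc(X)$, let $\hat\nu\in E_m$ be the empirical
measure of $m$ independent samples from $\nu$, and put $f_m(\nu)=\E f(\hat\nu)$.

\begin{lemma}[Dimension-free sampling]\label{lem:sample}
Under Assumptions~\ref{a:mon} and \ref{a:lip}, for all $\nu,\nu'\in\Pc(X)$,
\begin{align}
\E\langle f(\hat\nu),\hat\nu-\nu\rangle&\le L/m,\label{eq:s1}\\
\langle f(\nu'),\nu-\nu'\rangle&\le\langle f_m(\nu),\nu-\nu'\rangle+L/m.\label{eq:s2}
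\end{align}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:incl}.

\section{A Sequential Particle Method over Occupation Measures}\label{sec:alg}

Fix an integer $m\ge4$, and set
\[
T=\lceil4m^3\ln|X|\rceil,\qquad \eta=\frac1{4mL}.
\]
The algorithm first tabulates $f$ on $E_m$. Since $f(\nu)$ depends only on
$\nu^S$, this takes at most $|S|^m$ reward evaluations. No others are made.

\paragraph{Cost rule.}
Given a sequence $x^1,\dots,x^T\in X$, define vectors $c^1,\dots,c^T\in\mathbb R^X$
as follows. Start with $w_1(\nu)=1$ for all $\nu\in E_m$, and let
\begin{equation}\label{eq:rule}
c^k=\frac{\sum_\nu w_k(\nu)f(\nu)}{\sum_\nu w_k(\nu)},\qquad
w_{k+1}(\nu)=w_k(\nu)\bigl(1+\eta\langle f(\nu)-c^k,\delta_{x^k}-\nu\rangle\bigr).
\end{equation}
The vector $c^k=c^k[x^1,\dots,x^{k-1}]$ depends only on the preceding points.

\begin{lemma}\label{lem:rule}
Under Assumptions~\ref{a:mon} and \ref{a:lip}, for every sequence $x^1,\dots,x^T$
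and every $\nu\in\Pc(X)$,
\begin{equation}\label{eq:path}
\frac1T\sum_{k=1}^T\langle f_m(\nu)-c^k,\delta_{x^k}-\nu\rangle\le\frac{3L}m .
\end{equation}
\end{lemma}

\begin{proof}
For $\nu\in E_m$ put $g_k(\nu)=\langle f(\nu)-c^k,\delta_{x^k}-\nu\rangle$. By
\eqref{eq:lip} and induction, $|g_k|\le2L$ and all weights are positive. Let
$\lambda_k$ be $w_k$ normalized to a probability vector. Since $c^k$ is the mean
of $f$ under $\lambda_k$, monotonicity gives
\[
\sum_\nu\lambda_k(\nu)g_k(\nu)
=-\frac12\sum_{\nu,\nu'}\lambda_k(\nu)\lambda_k(\nu')
\langle f(\nu)-f(\nu'),\nu-\nu'\rangle\le0 ,
\]
whatever the point $x^k$ is. The total weight therefore never increases, and
$w_{T+1}(\nu)\le|X|^m$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
\[
\frac1T\sum_{k=1}^Tg_k(\nu)\le\frac{m\ln|X|}{\eta T}+4\eta L^2\le\frac{2L}m
\qquad(\nu\in E_m).
\]
For general $\nu\in\Pc(X)$, apply this bound to $\hat\nu$ and take expectations.
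We have
\[
\E g_k(\hat\nu)=\langle f_m(\nu)-c^k,\delta_{x^k}-\nu\rangle
-\E\langle f(\hat\nu),\hat\nu-\nu\rangle ,
\]
so \eqref{eq:s1} yields \eqref{eq:path}.
\end{proof}

\paragraph{Particle step.}
We construct decision rules $a_h^k:S^k\to A$ for $k=1,\dots,T$, in that order.
Particle $k$ observes the current states of particles $1,\dots,k$. Suppose the
rules of the earlier particles are fixed. Set $V^k_H=0$ and, for
$z=(s^1,\dots,s^k)\in S^k$, compute
\begin{equation}\label{eq:dp}
V_h^k(z)=\min_{a\in A}\Bigl\{c^k[x^1,\dots,x^{k-1}](x^k)
+\sum_{\xi\in\Xi}\kappa(\xi)\sum_{z'\in S^k}V^k_{h+1}(z')
\prod_{j=1}^kP(z'_j\mid x^j,\xi)\Bigr\}.
\end{equation}
Here $x^j=(s^j,a^j_h(s^1,\dots,s^j))$ for $j<k$, and $x^k=(s^k,a)$. Let
$a_h^k(z)$ be a minimizer. Particle $k$ has no influence on the earlier
particles, and hence none on its own cost vectors.

\paragraph{Recovery of the policy.}
Start the $T$ particles independently from $\mu_0$, let them follow these rules,
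and let them move independently given each public shock. Denote their
state--action pairs by $x^k_h$, and define
\begin{equation}\label{eq:out}
\bar\rho_h(x\mid v)=\frac1T\sum_{k=1}^T\Pr(x_h^k=x\mid\xi_{<h}=v).
\end{equation}
Each particle is admissible, so $\bar\rho\in\K$. The output is the policy
$\bar\pi$ associated with $\bar\rho$ in Lemma~\ref{lem:flow}. To evaluate it at a
history $v$, propagate the joint law of the particles on $S^T$ along $v$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:mon}--\ref{a:lip} hold. Then
\[
\Expl(\bar\pi)\le\frac{8LH}{\sqrt m}.
\]
Consequently, for $0<\varepsilon\le1$, a deterministic algorithm computes a policy
of exploitability at most $\varepsilon LH$ using at most
$|S|^{\lceil64/\varepsilon^2\rceil}$ reward evaluations and
$H|\Xi|\,|S|^{O(\varepsilon^{-6}\log(|S||A|))}$ arithmetic operations.
\end{theorem}

\begin{proof}
Write $c_h^k=c^k[x^1_h,\dots,x_h^{k-1}]$, and fix $\rho'\in\K$.

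The rule obtained from \eqref{eq:dp} is optimal among all randomized,
history-dependent controls of particle $k$ \cite[Chapter 4]{Puterman}. This
includes controls that observe past shocks, because the next shock is independent
of the past. One such control follows the policy associated with $\rho'$ and
ignores the other particles. Under that control, given $\xi_{<h}$, the
state--action pair of particle $k$ has law $\rho'_h$ and is independent of
$c^k_h$. Therefore
\begin{equation}\label{eq:br}
\E\sum_{h=0}^{H-1}\langle c_h^k,\delta_{x_h^k}-\rho_h'\rangle\le0
\qquad(k=1,\dots,T).
\end{equation}

On each sample path and in each period, apply \eqref{eq:path} to the sequence
$x_h^1,\dots,x^T_h$ with $\nu=\rho'_h$. Sum over $h$, take expectations, and add
the average of \eqref{eq:br} over $k$. Since $f_m(\rho'_h)$ is a function of
$\xi_{<h}$, definition \eqref{eq:out} gives
\begin{equation}\label{eq:minty}
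\E\sum_{h=0}^{H-1}\langle f_m(\rho'_h),\bar\rho_h-\rho_h'\rangle\le\frac{3LH}m
\qquad\text{for all }\rho'\in\K .
\end{equation}

Now let $\rho\in\K$ be any deviation. Put $\rho^u=(1-u)\bar\rho+u\rho$ and
$t=m^{-1/2}\le1/2$. Both $\rho^t$ and $\rho^{2t}$ belong to $\K$, and
\[
\rho^t-\rho^{2t}=\bar\rho-\rho^t=t(\bar\rho-\rho).
\]
Apply \eqref{eq:s2} with $\nu=\rho_h^t$ and $\nu'=\rho_h^{2t}$, and then
\eqref{eq:minty} with $\rho'=\rho^t$. This yields
\[
t\,\langle F(\rho^{2t}),\bar\rho-\rho\rangle_{\K}\le\frac{4LH}m .
\]
By \eqref{eq:lip}, $\|f(\rho_h^{2t})-f(\bar\rho_h)\|_\infty\le2tL$. Also
$\|\bar\rho_h-\rho_h\|_1\le2$. Hence
\[
\langle F(\bar\rho),\bar\rho-\rho\rangle_{\K}\le\frac{4LH}{mt}+4tLH=\frac{8LH}{\sqrt m},
\]
and \eqref{eq:gap} proves the first assertion.

There are at most $TH|S|^T$ instances of \eqref{eq:dp}. Each takes
$O(T|X|^{m+1})$ operations for its cost vector and $O(T|A||\Xi||S|^T)$ operations
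for the minimization. Evaluating \eqref{eq:out} along a history takes
$H|S|^{O(T)}$ operations. Since $|X|^{m+1}\le2^T\le|S|^T$, the total is
$H|\Xi||S|^{O(T)}$. Choose $m=\lceil64/\varepsilon^2\rceil$.
\end{proof}

\begin{remark}[Agents with little memory]
The flow $\bar\rho$ can be generated without tracking the population or storing
the history. Each agent draws $k$ uniformly from $\{1,\dots,T\}$, privately
simulates particles $1,\dots,k-1$ using the public shocks, and acts as particle
$k$. Apart from the clock and the shared decision tables, she carries
$O(\varepsilon^{-6}\log|S|\log(|S||A|))$ bits from one period to the next.
\end{remark}

\begin{remark}[Bit complexity]\label{rem:bits}
For rational data the algorithm can be run exactly. Rescale the weights in
\eqref{eq:rule} to integers. In each round their bit length at most doubles, up
to an additive term polynomial in the size of the table of $f$. The recursions
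\eqref{eq:dp} combine at most $TH|S|^T$ such cost vectors, with coefficients built
from products of $O(TH)$ input probabilities. The bit complexity is therefore
$|S|^{O(T)}$ times a polynomial in $H$ and the length of the data.
\end{remark}

\paragraph{Potential games.}
Call the game \emph{potential} if there is $\Psi:\Pc(X)\to\mathbb R$ such that
\[
\Psi(\nu')-\Psi(\nu)=\int_0^1\langle f(\nu+u(\nu'-\nu)),\nu'-\nu\rangle\,du
\qquad\text{for all }\nu,\nu' .
\]
This holds when $r(s,a,\mu)=r_0(s,a)-\partial_s\Phi(\mu)$ for a $C^1$ function
$\Phi$. In this case the particles can be controlled jointly, and their number
need not grow with $|S|$.

\begin{theorem}\label{thm:pot}
Suppose that Assumptions~\ref{a:mon}--\ref{a:lip} hold and the game is potential.
For $0<\varepsilon\le1$, a deterministic algorithm computes a policy of
exploitability at most $\varepsilon LH$ using $|S|^{O(\varepsilon^{-2})}$ reward
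evaluations and $H|\Xi|(|S||A|)^{O(\varepsilon^{-2})}$ arithmetic operations.
\end{theorem}

The proof is in Appendix~\ref{app:pot}.

\paragraph{Tightness of the number of evaluations.}
The next result applies even to algorithms that only have to choose the decision
rule for the first period.

\begin{theorem}\label{thm:query}
Let $m$ be a positive multiple of $4$, and let $d\ge1$ be an integer. There are a
prime $q\le82d^2m^{3/2}$ and fixed dynamics satisfying Assumption~\ref{a:ker}, with
\[
H=md/2,\qquad|\Xi|=q-1,\qquad|A|=q^d,\qquad|S|=q+mq^d,
\]
together with two distributions of rewards, for which the following holds.
Suppose a randomized algorithm returns $\pi_0$ after fewer than $(d+1)^{md/4-1}$
reward evaluations. Let $\pi$ be any policy that begins with $\pi_0$; its later
rules may be chosen with full knowledge of $r$.
\begin{enumerate}
\item[(a)] Under the first distribution, every game is potential and satisfies
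Assumptions~\ref{a:mon} and \ref{a:lip} with $L=1$, and
$\E\Expl(\pi)\ge H/(1024\sqrt m)$.
\item[(b)] Under the second distribution, every game satisfies
Assumption~\ref{a:lip} with $L=1$, the operator $F$ is constant (hence monotone)
on $\K$, and $\E\Expl(\pi)\ge H/33$.
\end{enumerate}
\end{theorem}

\begin{proof}[Outline of the proof.]
Half of the agents passively encode the public history in an error-correcting
code. The other half are rewarded for following a hidden target. An agent who
misses the target in the first step is unlikely to recover it. The correct first
action is secret-shared over the tree of histories, and one evaluation reveals at
most one share. Appendix~\ref{app:query} gives the full proof.
\end{proof}

\begin{corollary}
For every fixed $\varepsilon<2^{-11}$ and infinitely many $|S|$, reaching
exploitability $\varepsilon LH$ in potential games satisfying
Assumptions~\ref{a:mon}--\ref{a:lip} requires $|S|^{\Omega(\varepsilon^{-2})}$
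evaluations. No algorithm for this class uses only
$\mathrm{poly}(|S|,|A|,|\Xi|,H,1/\varepsilon)$ evaluations. If
Assumption~\ref{a:mon} is replaced by monotonicity of $F$ on $\K$, and no
potential is assumed, then exploitability $LH/34$ requires
$2^{\Omega(|S|^{2/5})}$ evaluations for infinitely many $|S|$.
\end{corollary}

\begin{proof}
Let $m$ be the largest multiple of $4$ with $1024\sqrt m<1/\varepsilon$, so that
$m=\Theta(\varepsilon^{-2})$. As $d\to\infty$ we have $\ln|S|\le(2+o(1))d\ln d$,
and the threshold in Theorem~\ref{thm:query} is at least $|S|^{m/8-o(1)}$. For
the other two assertions, take $d=1$ and let $m\to\infty$. All sizes are then
$O(m^{5/2})$, and the threshold is $2^{m/4-1}$.
\end{proof}

\paragraph{Tightness of the running time.}
The \emph{randomized exponential time hypothesis} \cite{IPZ,DHMTW} asserts that,
for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$
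variables in time $O(2^{cN})$.

\begin{theorem}\label{thm:eth}
Consider games given by explicit rational tables, with $H$ in unary, that satisfy
Assumptions~\ref{a:mon}--\ref{a:lip} with $L=1$ and have rewards
$r(s,a,\mu)=\sum_{s'}B(s,s')\mu(s')$ with $B^\top=-B$. Under the randomized
exponential time hypothesis, no randomized algorithm computes a policy of expected
exploitability at most $H/40$ on all such inputs of length $n$ in time
$n^{o(\log n/(\log\log n)^2)}$.
\end{theorem}

The proof is in Appendix~\ref{app:eth}. By Theorem~\ref{thm:main} and
Remark~\ref{rem:bits}, time $n^{O(\log n)}$ suffices for the same task.

\section{Conclusion}

Under Assumptions~\ref{a:mon}--\ref{a:lip}, equilibria with common noise can be
approximated to any fixed per-period accuracy with polynomially many reward
evaluations and in quasi-polynomial time. For potential games the time is
polynomial. The lower bounds show that a polynomial dependence on $1/\varepsilon$
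is impossible in the oracle model and, under the randomized exponential time
hypothesis, that the gap between the two classes of games cannot be closed.

The exponents in our algorithms are too large for direct practical use. We have
not determined the best dependence on $\varepsilon$ in the running time for
non-potential games, and we do not treat transitions that depend on the
population.

\appendix

\section{Proofs of the Lemmas in Section~\ref{sec:incl}}\label{app:incl}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
For an admissible process, $\xi_h$ is independent of $(x_h,\xi_{<h})$. Hence
\[
\Pr(s_{h+1}=s'\mid\xi_{<h}=v,\ \xi_h=\xi)
=\sum_xP(s'\mid x,\xi)\Pr(x_h=x\mid\xi_{<h}=v),
\]
which is the flow constraint. Conversely, let $\pi$ be obtained from $\rho\in\K$.
The flows $\rho$ and $\rho^\pi$ have the same state marginal at time $0$. If their
state marginals agree at time $h$, then $\rho_h=\rho_h^\pi$ by the definition of
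$\pi$, and the flow constraint makes their state marginals agree at time $h+1$.
Finally, conditioning on $\xi_{<h}$ gives
$J(\pi',\mu^\pi)=-\langle F(\rho^\pi),\rho^{\pi'}\rangle_{\K}$, which proves
\eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $x_0,x_1,\dots,x_m$ be independent with law $\nu$. Let $\hat\nu$ be the
empirical measure of $x_1,\dots,x_m$, and let $\tilde\nu$ be obtained by replacing
$x_1$ with $x_0$. By exchangeability,
\[
\E\langle f(\hat\nu),\hat\nu\rangle=\E f(\hat\nu)(x_1),\qquad
\E\langle f(\hat\nu),\nu\rangle=\E f(\hat\nu)(x_0)=\E f(\tilde\nu)(x_1).
\]
Since $\|\hat\nu-\tilde\nu\|_{\TV}\le1/m$, inequality \eqref{eq:s1} follows from
\eqref{eq:lip}. Monotonicity and $\E\hat\nu=\nu$ give
\[
0\le\E\langle f(\hat\nu)-f(\nu'),\hat\nu-\nu'\rangle
=\E\langle f(\hat\nu),\hat\nu-\nu\rangle+\langle f_m(\nu)-f(\nu'),\nu-\nu'\rangle .
\]
Together with \eqref{eq:s1}, this is \eqref{eq:s2}.
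\end{proof}

\section{Proof of Theorem~\ref{thm:pot}}\label{app:pot}

Let $m=\lceil16/\varepsilon^2\rceil$. The potential is convex by
Assumption~\ref{a:mon}. Fix $\nu_0\in E_m$, normalize $\Psi(\nu_0)=0$, and define
\[
\tilde\Psi(\nu)=\frac1m\sum_{j=1}^m
\bigl\langle f\bigl(\nu_0+\tfrac jm(\nu-\nu_0)\bigr),\nu-\nu_0\bigr\rangle
\qquad(\nu\in E_m).
\]
This table takes at most $m|S|^m$ reward evaluations. Each entry is a right
Riemann sum of a nondecreasing function whose total increase is at most $2L$. Thus
\begin{equation}\label{eq:quad}
\Psi\le\tilde\Psi\le\Psi+2L/m\qquad\text{on }E_m.
\end{equation}
By convexity and \eqref{eq:s1},
$\E\Psi(\hat\nu)-\Psi(\nu)\le\E\langle f(\hat\nu),\hat\nu-\nu\rangle\le L/m$. Hence
\begin{equation}\label{eq:psi}
\E\tilde\Psi(\hat\nu)\le\Psi(\nu)+3L/m\qquad(\nu\in\Pc(X)).
\end{equation}

Control $m$ particles jointly, starting them independently from $\mu_0$. Let
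$\nu_h\in E_m$ be their empirical state--action measure, and minimize
$\E\sum_h\tilde\Psi(\nu_h)$. This is a Markov decision problem with state space
$S^m$ and action space $A^m$, and backward induction solves it in
$H|\Xi|(|S||A|)^{O(m)}$ operations. Under the optimal control, put
$\bar\rho_h=\E[\nu_h\mid\xi_{<h}]$. By Lemma~\ref{lem:flow}, $\bar\rho\in\K$. It
can be evaluated along a history within the same operation bound.

For any $\rho'\in\K$, a competing control lets all particles follow the policy of
$\rho'$ independently. Jensen's inequality, \eqref{eq:quad}, optimality, and
\eqref{eq:psi} give
\[
\E\sum_h\Psi(\bar\rho_h)\le\E\sum_h\tilde\Psi(\nu_h)
\le\E\sum_h\Psi(\rho'_h)+\frac{3LH}m .
\]
Take $\rho'=(1-t)\bar\rho+t\rho$ with $\rho\in\K$ and $t=m^{-1/2}$. Integrating
\eqref{eq:lip} along the segment gives
\[
\Psi(\rho_h')-\Psi(\bar\rho_h)\le t\langle f(\bar\rho_h),\rho_h-\bar\rho_h\rangle+Lt^2 .
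\]
Therefore
$\langle F(\bar\rho),\bar\rho-\rho\rangle_{\K}\le3LH/(mt)+LHt=4LH/\sqrt m\le\varepsilon LH$.
The theorem follows from \eqref{eq:gap}. \qed

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}

Put $H=md/2$, $R=H/2$, and $\theta=1/(4\sqrt m)$. By Bertrand's postulate there
is a prime $q$ with $40d^2m^{3/2}+1\le q\le82d^2m^{3/2}$. In particular $q>m$ and
\begin{equation}\label{eq:q}
\frac{dH}{q-1}\le\frac\theta{20}.
\end{equation}

\paragraph{Step 1: The dynamics.}
Shocks are uniform on $\F_q\setminus\{0\}$. An action is a polynomial
$a\in\F_q[Z]$ of degree at most $d$ with $a(0)=0$. There are two kinds of states.
\begin{itemize}
\item A \emph{walker} has a state $s\in\F_q$ and moves to $s+a(\xi)$. Initially,
the walker state $0$ has mass $1/2$.
\item A \emph{recorder} has a state $(i,W)$, where $1\le i\le m$ and
$W\in\F_q[Z]/((Z-i)^d)$. It moves to $(i,ZW+\xi)$ regardless of its action.
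Initially, each state $(i,1)$ has mass $1/(2m)$.
\end{itemize}
After the history $v=(\xi_0,\dots,\xi_{h-1})$, the recorders with index $i$ hold
the residue of $W_v=Z^h+\xi_0Z^{h-1}+\dots+\xi_{h-1}$. Write $z$ for the
restriction of a measure $\mu$ to the recorder states, and $z_v$ for its value
after $v$. This value does not depend on the policy.

For distinct histories $v,v'$ of lengths less than $H$, the polynomial
$W_v-W_{v'}$ is nonzero and has degree less than $md/2$. The $m$ moduli are
pairwise coprime and have degree $d$, so fewer than $m/2$ of them divide it. Thus
\begin{equation}\label{eq:sep}
\|z_v-z_{v'}\|_2\ge2\theta,\qquad\|z_v-z_{v'}\|_1\ge1/2 .
\end{equation}

\paragraph{Step 2: The rewards.}
Choose an independent uniform action $a_v$ for every history $v$ of length less
than $H$. Define targets by $y_\varnothing=0$ and $y_{(v,\xi)}=y_v+a_v(\xi)$. A
walker who always plays $a_v$ is always at the target. In the sums below, $v$
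ranges over histories with $R\le|v|<H$.

For (a), let $\beta(u)=((1-\|u\|_2^2)_+)^2$. Let $\chi(t)=t-t^2/2$ on $[0,1]$ and
$\chi(t)=1/2$ for $t\ge1$. On the nonnegative orthant, define
\[
G(\mu)=\theta^2\sum_v\beta\Bigl(\frac{z-z_v}\theta\Bigr)\chi\Bigl(\frac{\mu(y_v)}\theta\Bigr),
\qquad\Phi(\mu)=\frac{4\|\mu\|_2^2-G(\mu)}{32},
\]
and put $r(s,a,\mu)=-\partial_s\Phi(\mu)$. By \eqref{eq:sep}, the open balls
$\|z-z_v\|_2<\theta$ are disjoint. Both $\beta$ and $\nabla\beta$ vanish outside
the open unit ball. Inside it, $0\le\beta\le1$, $\|\nabla\beta\|_2\le2$, and
$\|\nabla^2\beta\|\le8$. Also $0\le\chi\le1/2$, $0\le\chi'\le1$, and $\chi'$ is
$1$-Lipschitz. Thus $G$ is $C^1$ and piecewise smooth. On each piece, the nonzero
part of its Hessian has the form
\[
\begin{pmatrix}\chi\nabla^2\beta&\chi'\nabla\beta\\
\chi'\nabla\beta^\top&\beta\chi''\end{pmatrix},
\]
whose norm is at most $4+2=6$. Integrating along segments shows that $\nabla G$
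is $6$-Lipschitz in the Euclidean norm. Hence $\Phi$ is convex, and
\[
\|\nabla\Phi(\mu)-\nabla\Phi(\mu')\|_\infty\le\tfrac{14}{32}\|\mu-\mu'\|_2\le\|\mu-\mu'\|_{\TV}.
\]
This verifies the assumptions in (a). After a history $v$ of length $h$, the
reward at a walker state $s$ satisfies
\begin{equation}\label{eq:rew}
32\,r(s,a,\mu)=-8\mu(s)+\mathbf 1\{h\ge R,\ s=y_v\}\,(\theta-\mu(y_v))_+ .
\end{equation}

For (b), give recorders reward zero, and give walkers
\[
r(s,a,\mu)=\sum_v\mathbf 1\{s=y_v\}\bigl(\tfrac18-\tfrac12\|z-z_v\|_1\bigr)_+ .
\]
By \eqref{eq:sep}, at most one of the positive parts is nonzero. The sum is
therefore a maximum of functions that are $1$-Lipschitz in total variation, and is
itself $1$-Lipschitz. After a history $v$ of length $h$, it equals
$\frac18\mathbf 1\{h\ge R,\ s=y_v\}$ under every policy. So $F$ is constant on
$\K$.

In both cases, a query $\mu$ singles out at most one history $v$, with $|v|\ge R$,
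and the answer is a function of $\mu$ and $y_v$. We may therefore assume that each
query directly returns one such target $y_v$.

\paragraph{Step 3: The first action stays hidden.}
Let $V$ be a set of histories with lengths in $[R,H-1]$. We claim the following
for each history $u$ of length $j\in\{1,\dots,R\}$. If fewer than $(d+1)^{R-j}$
members of $V$ have $u$ as a prefix, then for every starting value $t\in\F_q$ at
$u$, one can choose actions at $u$ and its descendants so that the values at all
those members are zero.

For $j=R$ there are no such members. For $j<R$, call a child $(u,\xi)$
\emph{heavy} if it is a prefix of at least $(d+1)^{R-j-1}$ members of $V$. There
are at most $d$ heavy children, and their shocks are nonzero. By interpolation,
some action $b$ satisfies $b(\xi)=-t$ at all of them. Use $b$ at $u$, use zero
actions throughout the heavy subtrees, and apply the induction hypothesis to the
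other children. This proves the claim.

Suppose $|V|<(d+1)^{R-1}$, and let $b$ be any action. Apply the claim to each
history $(\xi)$ of length one, with starting value $b(\xi)$. We obtain a family of
actions with root action $b$ whose targets vanish on $V$.

Fix the seed of the algorithm and one of its possible transcripts, and let $V$ be
the set of queried histories. The families $(a_v)$ that produce this transcript
are exactly those with the recorded targets on $V$. Targets are linear in the
family. Adding the family just constructed is therefore a bijection of this set,
and it shifts $a_\varnothing$ by $b$. Since $b$ was arbitrary, $a_\varnothing$ is
uniform given the seed and the transcript. In particular, it is independent of
$\pi_0$.

\paragraph{Step 4: A missed target is rarely recovered.}
Let $p_h$ be the probability that a walker following $\pi$ is at the target in
period $h$, taken over all sources of randomness. By Step 3, $p_1=1/q$. If
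$s\ne y_v$, then for every action $a$ the polynomial $s-y_v+a(Z)-a_v(Z)$ is
nonzero and has degree at most $d$. It vanishes at the fresh shock with
probability at most $d/(q-1)$, even if $a$ was chosen with knowledge of $r$. Hence
$p_{h+1}\le p_h+d/(q-1)$, and \eqref{eq:q} gives
\[
p_h\le\theta/20\qquad(1\le h<H).
\]

\paragraph{Step 5: Exploitability.}
Consider the deviation that always plays $a_v$. It changes neither the payoff of
a recorder nor the reward in period $0$.

In case (a), let $\ell_h$ be the population mass on the target, so that
$\E\ell_h=p_h/2$. By \eqref{eq:rew}, $32$ times the reward of the deviating walker
is at least $\theta\mathbf 1\{h\ge R\}-9\ell_h$. For a walker who follows $\pi$,
$32$ times the expected reward is at most $\theta p_h\le p_h/2$. An agent is a
walker with probability $1/2$, so
\[
\E\Expl(\pi)\ge\frac1{64}\sum_{h=1}^{H-1}\bigl(\theta\mathbf 1\{h\ge R\}-5p_h\bigr)
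\ge\frac1{64}\Bigl(\frac{H\theta}2-\frac{H\theta}4\Bigr)=\frac H{1024\sqrt m}.
\]
In case (b), the expected gain is at least
$\frac12\cdot\frac H2\cdot\frac18\,(1-\theta/20)\ge H/33$, since $\theta\le1/8$. \qed

\section{Proof of Theorem~\ref{thm:eth}}\label{app:eth}

We use the following standard consequence of the hypothesis. No bounded-error
randomized algorithm decides, in time $2^{o(N)}$, the satisfiability of CNF
formulas on $N$ variables in which every variable occurs at most three times.
Indeed, the sparsification lemma \cite{IPZ} reduces to linearly many clauses, and
splitting variables into copies \cite{Tovey} then increases the size by a constant
factor.

Let $\varphi$ be such a formula. After adding unused variables, assume that
$N=b^2$ with $b\ge4$. Represent each literal $l$ by $Z_i$ or $1-Z_i$, and put
\[
\tilde\varphi(Z_0,\dots,Z_{N-1})=\prod_{\text{clauses }C}\Bigl(1-\prod_{l\in C}(1-l)\Bigr).
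\]
This polynomial has degree at most three in each variable. Its sum over
$\{0,1\}^N$ is the number $\#\varphi\le2^N$ of satisfying assignments. Thus
$\#\varphi=0$ if and only if it is divisible by each of the first $N+1$ primes
above $24N$. These primes are $O(N\log N)$. It suffices to decide, for one such
prime $p$ at a time, whether $p$ divides $\#\varphi$.

\paragraph{Step 1: The game.}
Let $H=8N$ and $A=\F_p^b$, and let the shocks be uniform on $\F_p$. Every state
contains a clock, so the period-dependent instructions below define a
time-homogeneous kernel. Arrange $\xi_0,\dots,\xi_{N-1}$ in a $b\times b$ matrix
$U$, with rows $U_1,\dots,U_b$. Each variable of $\varphi$ then corresponds to an
entry of $U$.

Half of the agents are \emph{auditors}. An auditor stores
$(y,u)\in\F_p^b\times\F_p^b$. Initially $y$ is uniform and $u=0$. When the entry
$U_{ij}$ is revealed, she adds $U_{ij}y_j$ to $u_i$. Thus $u=Uy$ from period $N$
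on. Her actions have no effect.

The other half are \emph{provers}. A prover stores a claim $\gamma\in\F_p$ and
vectors $w,t\in\F_p^b$, all initially zero. She also stores a rejection flag,
initially unset, and two field elements that hold the running inner and outer
products in the formula for $\tilde\varphi$. She passes through two phases.
\begin{enumerate}
\item In each period $h<N$, the first four coordinates of her action specify a
polynomial $g$ of degree at most three. She is rejected if $g(0)+g(1)\ne\gamma$.
Her claim then becomes $g(\xi_h)$.
\item She next spends one period on each literal occurrence, clause by clause.
This takes at most $3N$ periods. Suppose that the current variable corresponds to
the entry $(i,j)$. Her action $a\in\F_p^b$ is a report of the row $U_i$. The
running products are updated using $a_j$ as the value of the variable, and
\[
(w,t)\leftarrow(w+\xi_he_i,\ t+\xi_ha),
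\]
where $e_i$ is the $i$th unit vector. At the end of the phase she is rejected if
the computed value of $\tilde\varphi$ differs from $\gamma$.
\end{enumerate}
After that, only her clock changes. Rejection is permanent.

Let $s$ be an unrejected prover state with clock at least $4N$, and let $s'$ be an
auditor state with $\langle t,y\rangle=\langle w,u\rangle$. For all such pairs set
$B(s,s')=1$ and $B(s',s)=-1$. All other entries of $B$ are zero. Skew-symmetry
gives Assumption~\ref{a:mon} with equality. Each row of $B$ has entries in
$\{0,1\}$ or in $\{0,-1\}$, which gives Assumption~\ref{a:lip} with $L=1$. There
are $\Theta(Hp^{2b+3})$ states. The game therefore has length
$n=2^{\Theta(\sqrt N\log N)}$, and it can be written down in time polynomial in
$n$.

Say that a prover \emph{succeeds} if, in period $4N$, she is not rejected and
$t=U^\top w$. The auditors have mass $1/2$, and $y$ is uniform given the shocks.
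In each of the last $H/2$ periods, a successful prover thus earns $1/2$, and any
other prover earns at most $1/(2p)$. Earlier rewards of provers are zero.

\paragraph{Step 2: Completeness.}
For $0\le h\le N$, let $\Gamma_h$ be the sum of $\tilde\varphi$ with its first $h$
arguments fixed to $\xi_{<h}$ and its remaining arguments ranging over $\{0,1\}$.
For $h<N$, the dependence of $\Gamma_{h+1}$ on $\xi_h$ is a polynomial $g_h$ of
degree at most three. It is determined by $\xi_{<h}$ and satisfies
$g_h(0)+g_h(1)=\Gamma_h$.

If $p$ divides $\#\varphi$, then $\Gamma_0=0$. The policy that submits $g_h$ in
the first phase and the true rows in the second phase then always succeeds. If a
policy $\pi$ has success probability $\sigma$, comparison with this deviation gives
\begin{equation}\label{eq:succ}
\Expl(\pi)\ge\frac12\cdot\frac H2\cdot\frac12\Bigl(1-\frac1p\Bigr)(1-\sigma)
\ge\frac H{10}(1-\sigma).
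\end{equation}

\paragraph{Step 3: Soundness.}
Suppose that $p$ does not divide $\#\varphi$, and consider any policy. Initially
$\gamma\ne\Gamma_0$. If $\gamma\ne\Gamma_h$ and the submitted polynomial $g$
passes its test, then $g\ne g_h$. The new claim then equals $\Gamma_{h+1}$ with
probability at most $3/p$. Outside an event of probability at most $3N/p$, the
prover therefore ends the first phase either rejected or with
$\gamma\ne\tilde\varphi(\xi_{<N})$. In the latter case, she can avoid rejection
only by reporting at least one false row.

During the second phase, the error $\Delta=t-U^\top w$ evolves by
$\Delta\leftarrow\Delta+\xi_h(a-U_i)$. If $\Delta$ and $a-U_i$ are not both zero,
the new error vanishes for at most one value of the fresh shock. Hence the
probability of reporting a false row and nevertheless ending with $\Delta=0$ is at
most $3N/p$. Every policy therefore succeeds with probability at most
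$6N/p\le1/4$.

\paragraph{Step 4: The reduction.}
Suppose that an algorithm as in the theorem exists. Draw its seed and a sequence
of shocks, and simulate one prover under the computed policy. This needs at most
$4N$ calls to the algorithm. Since the simulation knows $U$, it can check whether
the prover succeeds.

If $p$ divides $\#\varphi$, then averaging \eqref{eq:succ} over the seed shows
that success has probability at least $3/4$. Otherwise, it has probability at most
$1/4$. With $O(\log N)$ independent repetitions for each prime, we decide
satisfiability with bounded error. Since $(\log n/\log\log n)^2=\Theta(N)$, the
total time is
\[
\mathrm{poly}(n)\cdot n^{o(\log n/(\log\log n)^2)}=2^{o(N)},
\]
which contradicts the hypothesis. \qed

\end{document}
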